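# On robust lot sizing with several deteriorating storages: an exact threshold for deterministic reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust single item lot sizing with several tanks that lose their contents at different proportional rates. The tanks are time invariant and costless, and they can exchange product freely. For one tank, Coniglio, Koster, and Spiekermann reduce the robust problem to a deterministic one. We determine how far such a reduction can be extended. Let each tank violate its lower and upper bounds by fractions $a$ and $b$ of its capacity. For every set of tanks, we give an explicit threshold on $(a,b)$. At or above it, polynomially many linear inequalities retain every robust plan and admit only plans that are robust within the tolerance. Below it, for polyhedral demand sets and with the period length part of the input, no mixed-integer formulation with this property can be computed in polynomial time unless NP = coNP. The least tolerance $a=b$ that meets the threshold for all sets of tanks is $1/(1+2\sqrt2)\approx 0.2612$. The results hold for both two-stage and causal storage decisions.

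## 1 Introduction

In robust lot sizing, a production plan is fixed before the demand is known, and the storage absorbs the forecast error. Coniglio, Koster, and Spiekermann [CKS16, Theorem 1] show that, for one bounded storage with proportional losses, this problem reduces to a deterministic one. They only require that linear functions can be optimized efficiently over the uncertainty set. Their argument uses the fact that production and demand determine the stock.

With a second, differently insulated tank, this is no longer so, because the loss depends on where the product is kept. We ask whether a deterministic reformulation survives and, if not, how far the storage bounds must be relaxed to recover one.

We answer both questions for time invariant, costless tanks without limits on charging or transfers. Each set of tanks has an explicit function $\tau$, and the tolerance $(a,b)$ suffices if

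$$\min\{a,b\}\ \ge\ \tau(1+a+b).$$

Our main result is the matching lower bound. Fix any set of tanks and any tolerance that violates this inequality, and let the period length be part of the input. For a polytope of demands, it is then coNP-hard to tell a robust plan from one that fails even with the tolerance. If the polytope is accessed only through linear optimization, exponentially many calls are needed, without any complexity assumption. In particular, unless NP = coNP, an exact reformulation exists only when all tanks have the same loss rate.

Section 2 reviews related work. Section 3 introduces the model and proves both sides of the threshold. Section 4 draws the consequences for cogeneration plants, Section 5 evaluates the threshold on examples, and Section 6 discusses the scope of the results.

## 2 Previous work

We first recall work on lossy storage with known demands, and then turn to uncertainty.

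### 2.1 Deterministic case

Lot sizing with stock that is not conserved is studied by Hsu [Hsu00] and Waterer [Wat06]. In the power systems literature, collections of leaky storages are approximated by a single *virtual battery*. Hao, Sanandaji, Poolla, and Vincent [HSPV15] give inner and outer models of this kind, which Zhao, Zhang, Hao, and Kalsi [ZZHK17] improve by linear programming. These models also cover power limits, which we do not consider. To our knowledge, no matching lower bound on the accuracy of tractable models was known. Section 5 gives a comparison.

### 2.2 Uncertain case

Reductions of robust lot sizing to deterministic lot sizing appear in Bertsimas and Thiele [BT06] and, for a single bounded and lossy storage, in [CKS16, CKS18]. Zou, Lin, Aliprantis, and Chen [ZLAC18] treat causal storage operation through safe dispatch sets. The last step of our reformulation is a backward recursion of the same type.

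Two-stage problems with polyhedral demands are hard on general networks [Min10], and so are general polyhedral containment problems [FO85]. See [KSA24, ERRS26] for recent approximation bounds on zonotope containment. These results do not settle our setting, in which the recourse system may consist of two fixed tanks.

We borrow three techniques from norm maximization. Composing Label Cover with linear functions of independent bits follows [GRSW16, BRS17]. Hiding a random point from an oracle follows [BGK+01]. Encoding Partition by a slice of the cube follows [MS86]. Our contribution is a demand pattern and a surrogate storage whose guarantees meet exactly, for every set of tanks.

## 3 Robust lot sizing with several tanks

We describe the storage system, define its robust counterpart, and then prove the upper and lower bounds.

### 3.1 Tanks with different loss rates

A *plant* consists of $k$ tanks with rational capacities $U_j>0$ and rational loss rates $0\le\lambda_1\le\dots\le\lambda_k=:\Lambda$, not all zero. We choose the units of product and time so that

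$$\sum_j U_j=1,\qquad \sum_j\lambda_jU_j=1.$$

Thus $\Lambda\ge1$. The horizon $T=\{1,\dots,n\}$ consists of periods of rational length $\delta\in(0,1/\Lambda)$, and tank $j$ has conservation factor $\alpha_j=1-\delta\lambda_j$. The initial stocks $u_{j0}\in[0,U_j]$ are given, and we put $r_0=\sum_j\alpha_ju_{j0}$.

For production $q$, demand $d$, and a rational *tolerance* $a,b\ge0$, the storage constraints are

$$\sum_j\alpha_ju_{j,t-1}+q_t=\sum_ju_{jt}+d_t\qquad\forall t\in T,\tag{1a}$$

$$-aU_j\le u_{jt}\le(1+b)U_j\qquad\forall j,\ \forall t\in T.\tag{1b}$$

The exact problem has $a=b=0$. Stocks may be measured from constant reserve levels, as this only adds a constant to the demand. A negative stock then means that the reserve is used.

Write $c=1+a+b$ and $w_t=q_t-d_t$. For $s\in[0,1]$, let

$$L(s)=\min\Big\{\sum_j\lambda_ju_j:\ \sum_ju_j=s,\ 0\le u_j\le U_j\Big\}.$$

The minimum is attained by the *greedy rule*, which fills the tanks in the order $1,\dots,k$. The function $L$ is convex and piecewise linear, with slopes $\lambda_j$, and satisfies $L(0)=0$ and $L(1)=1$.

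Fix a total level $x\in[-a,1+b]$. The substitutions $u_j=cv_j-aU_j$ and $u_j=(1+b)U_j-cv_j$ show that, under (1b), the loss rate $\sum_j\lambda_ju_j$ ranges over the interval with endpoints

$$\ell^-(x)=cL\Big(\frac{x+a}{c}\Big)-a,\qquad \ell^+(x)=1+b-cL\Big(\frac{1+b-x}{c}\Big).$$

Hence (1) is equivalent to the scalar system

$$x_1=r_0+w_1,\quad x_{t+1}=x_t-\delta\ell_t+w_{t+1},\quad x_t\in[-a,1+b],\quad \ell_t\in[\ell^-(x_t),\ell^+(x_t)].\tag{2}$$

Both $\ell^-$ and $\ell^+$ are nondecreasing and $\Lambda$-Lipschitz, with values in $[-a,1+b]$. In particular, the functions $x\mapsto x-\delta\ell^\pm(x)$ are increasing.

The threshold is defined by

$$\mu=cL(1/c),\qquad \tau=\tau(c)=\max_{0\le p\le1}\{\mu p-L(p)\}=\sum_jU_j\max\{\mu-\lambda_j,0\}.\tag{3}$$

By this definition and by convexity, $0\le\tau\le\mu\le1$ and

$$L(s)\ge\mu s-\tau,\qquad cL(s/c)\le\mu s\qquad\forall s\in[0,1].\tag{4}$$

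### 3.2 Uncertain demands

Let $D\subset\mathbb R^n_+$ be nonempty and compact. Denote by $F_{a,b}(D)$ the set of all $q$ for which (1) has a solution $u(d)$ for every $d\in D$. This is the two-stage model of [CKS16], extended to several tanks.

Such a solution may use future demands to decide where to keep the product. We therefore also consider the subset $F^{\rm c}_{a,b}(D)$ on which $u$ can be chosen *causal*, meaning that $u_{jt}(d)$ depends only on $d_1,\dots,d_t$. We omit $D$ when it is clear.

The robust lot sizing problem is

$$\min\big\{f(q,z):\ z_t\underline Q\le q_t\le z_t\overline Q,\ z\in\{0,1\}^n,\ q\in F_{0,0}\big\},\tag{5}$$

with $F^{\rm c}_{0,0}$ in the causal version.

An *$(a,b)$-reformulation* is a linear system in $q$, possibly with auxiliary continuous or integer variables, whose projection $R$ onto $q$ satisfies

$$F_{0,0}\subseteq R\subseteq F_{a,b}.$$

A *causal* reformulation satisfies the same inclusions for $F^{\rm c}$. Using $R$ in (5) gives a deterministic problem. Its optimal plans cost no more than the robust optimum and are robust within the tolerance.

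### 3.3 A reformulation at and above the threshold

Let $D_t=\{(d,d')\in D\times D: d_i=d'_i\text{ for }i\le t\}$.

**Theorem 1.** *Suppose that $\min\{a,b\}\ge\tau(c)$.*

1. *There is an $(a,b)$-reformulation with $n(n+1)$ inequalities in $q$, each obtained by one linear optimization over $D$.*
2. *There is a causal $(a,b)$-reformulation with $O(n^3)$ inequalities in $q$, each obtained by one linear optimization over $D$ or over some $D_t$.*

*Both can be computed in polynomial time when $D$ is a rational polytope given by inequalities.*

*Proof.* Put $\beta=1-\delta\mu\in(0,1]$, $v^+=\delta\tau$, and $v^-=-\delta(1-\mu+\tau)$. Consider a surrogate storage with level $s_t$ and carry-over $r_t$, subject to

$$s_t=r_{t-1}+w_t\in[0,1],\qquad \beta s_t+v^-\le r_t\le\beta s_t+v^+\qquad\forall t\in T.\tag{6}$$

We compare it with the plant and then eliminate its variables.

*From the exact plant to the surrogate.* For $a=b=0$, the loss rate at level $s$ lies in $[L(s),1-L(1-s)]$. By (4), this interval is contained in $[\mu s-\tau,\ 1-\mu(1-s)+\tau]$. Thus $s_t=x_t$ and $r_t=x_t-\delta\ell_t$ satisfy (6).

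*From the surrogate to the relaxed plant.* Given a solution of (6), we maintain $x_t\in[s_t-a,s_t+b]$, starting from $x_1=s_1$. By (4) and $a,b\ge\tau$,

$$\ell^-(s_t-a)\le\mu s_t-\tau,\qquad \ell^+(s_t+b)\ge1-\mu(1-s_t)+\tau.$$

Since $x-\delta\ell^\pm(x)$ is increasing,

$$x_t-\delta\ell^-(x_t)\ge\beta s_t+v^+-a\ge r_t-a,$$

$$x_t-\delta\ell^+(x_t)\le\beta s_t+v^-+b\le r_t+b.$$

So some admissible $\ell_t$ gives $x_t-\delta\ell_t\in[r_t-a,r_t+b]$. Choosing the least such value preserves the invariant. Both constructions preserve causality.

*Elimination.* For fixed $q$ and $d$, set $A_n=-\infty$, $B_n=+\infty$, and

$$A_{t-1}=\max\Big\{0,\frac{A_t-v^+}{\beta}\Big\}-w_t,\qquad B_{t-1}=\min\Big\{1,\frac{B_t-v^-}{\beta}\Big\}-w_t.$$

Then $r_{t-1}\in[A_{t-1},B_{t-1}]$ is equivalent to

$$s_t\in[0,1],\qquad\beta s_t+v^+\ge A_t,\qquad\beta s_t+v^-\le B_t.\tag{7}$$

By backward induction, every solution of (6) has $r_t\in[A_t,B_t]$. A causal solution therefore requires

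$$A_0(d)\le r_0\le B_0(d)\qquad\forall d\in D,\tag{8a}$$

$$A_t(d)\le B_t(d')\qquad\forall(d,d')\in D_t,\ 1\le t<n.\tag{8b}$$

Conversely, assume (8), and suppose that $r_{t-1}(d)\in[A_{t-1}(d),B_{t-1}(d)]$ has been chosen causally for all $d$. Consider the demands with a given prefix $d_1,\dots,d_t$. They share the same $s_t$. By (8b), the interval $[\sup A_t,\inf B_t]$ taken over these demands is nonempty. By (7), it meets $[\beta s_t+v^-,\beta s_t+v^+]$. Taking the least common point as $r_t$ continues the induction. Thus (8) characterizes causal solvability of (6).

In the two-stage case, replace (8b) by

$$A_t(d)\le\beta+v^+,\qquad B_t(d)\ge v^-\qquad\forall d\in D,\ 1\le t<n.\tag{8c}$$

These conditions are necessary because $r_t\in[v^-,\beta+v^+]$. By backward induction in the recursion, they imply $A_t(d)\le B_t(d)$. Sufficiency follows by applying the causal criterion to each singleton $\{d\}$.

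Finally, $A_t$ is a maximum, and $B_t$ a minimum, of $n-t$ affine functions of $q-d$ with coefficients of polynomial size. Expand the conditions and replace each demand term by its worst case. This gives $n(n+1)$ inequalities for (8a) and (8c), and $O(n^3)$ for (8a) and (8b). ∎

### 3.4 Lower bounds below the threshold

Our main result shows that the tolerance in Theorem 1 is optimal for every plant.

**Theorem 2.** *Fix a plant and a tolerance with $\min\{a,b\}<\tau(c)$. Let the remaining data, including $\delta$ and a polytope $D$, be the input.*

1. *If $D$ is given by inequalities, it is coNP-hard to distinguish $q\in F^{\rm c}_{0,0}$ from $q\notin F_{a,b}$, even for a constant plan $q$.*
2. *If $D$ is given by inequalities, it is NP-hard to find a production plan in $F_{a,b}$ that costs no more than the causal optimum of (5). This holds for feasible instances in which $f$ is linear and the demands force $z=\mathbf 1$.*
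3. *If $D$ is accessible only through a linear optimization oracle, every randomized algorithm that makes the distinction in part 1 with probability at least $2/3$ needs $2^{\Omega(n)}$ calls, for infinitely many $n$.*

The idea is that a level oscillating between empty and full loses more than a steady level with the same mean, because $L$ is convex. The plan will cover only the steady loss. Deciding whether $D$ contains an oscillating demand is the hard part.

Put $Q=c+3$. The substitution

$$u_j\mapsto U_j-u_j,\qquad q\mapsto 2Q-q,\qquad d\mapsto 2Q-\delta-d\tag{9}$$

preserves (1a) and exchanges $a$ and $b$. We may therefore describe the construction for $\gamma:=\tau-a>0$.

Since $\tau>0$, the maximum in (3) is attained at a rational $p\in(0,1)$. Define the constants

$$\bar p=\min\{p,1-p\},\quad \eta=\frac{\gamma}{8\Lambda},\quad \zeta=\frac{\eta\bar p}{2},\quad \varepsilon=\frac{\mu\zeta}{2\Lambda},\quad m=L(p)+\Lambda\varepsilon.$$

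They satisfy $0<\varepsilon\le\zeta\le\eta<1$, $\zeta<\bar p$, and $0\le m\le L(p)+\tau\le p$. Fix an integer $M$ with $(M-1)\zeta\gamma/(2c\Lambda)>a+1$.

For a given $N$, take $n=MN$ periods of length $\delta=\zeta/(c\Lambda N)$, and start with empty tanks. Extend each $y\in[0,1]^N$ periodically to $T$, and set

$$\sigma_t=p+(1-\eta)(y_t-p)\in[2\zeta,1-2\zeta],$$

$$d_1(y)=Q-\sigma_1,\qquad d_{t+1}(y)=Q-(\sigma_{t+1}-\sigma_t+\delta m).$$

The map $y\mapsto d(y)$ is affine, and $y$ can be recovered from partial sums of $d(y)$. An inequality description of a polytope $Y$ thus yields one of $d(Y)$. All demands are at least $Q-2=c+1$, also after (9).

**Lemma 1.** *Let $Y\subseteq[0,1]^N$ be a nonempty polytope, and let $D=d(Y)$.*

1. *If $\|y-p\mathbf 1\|_1\le\varepsilon N$ for all $y\in Y$, then $Q\mathbf 1\in F^{\rm c}_{0,0}$.*
2. *If $Y$ contains some $y\in\{0,1\}^N$ with $|\sum_iy_i-pN|\le\varepsilon N$, then $Q\mathbf 1\notin F_{a,b}$.*
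3. *If $\sum_iy_i=pN$ for all $y\in Y$, then $F^{\rm c}_{0,0}$ meets $[Q,Q+\delta]^n$.*

*Proof.* Under the plan $Q\mathbf 1$, write $x_t=\sigma_t+e_t$. Then (2) gives

$$e_1=0,\qquad e_{t+1}=e_t+\delta(m-\ell_t).\tag{10}$$

Since $|m-\ell_t|\le c$, the offset $e_t$ changes by at most $\zeta$ within $N$ steps. Call $N$ consecutive periods a *window*. Each window contains every coordinate of $y$ once.

*Part 1.* We use the greedy rule $\ell_t=L(x_t)$, which is causal. For the analysis, extend $L$ by constants outside $[0,1]$. It remains nondecreasing and $\Lambda$-Lipschitz.

The mean of $|\sigma_t-p|$ over a window is at most $\varepsilon$. If $e_t\le0$ throughout a window, the mean of $\ell_t$ is therefore at most $L(p)+\Lambda\varepsilon=m$. If $e_t\ge\zeta$ throughout a window, the mean is at least

$$L(p+\zeta)-\Lambda\varepsilon\ge L(p)+\mu\zeta-\Lambda\varepsilon=m,$$

where we used (4) and $\tau=\mu p-L(p)$.

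Suppose that $t$ is the first period with $e_t>2\zeta$. Then $t>N$, and $e_{t-N},\dots,e_{t-1}$ all exceed $\zeta$. By (10), $e_t\le e_{t-N}\le2\zeta$, a contradiction. Likewise, a first period with $e_t<-\zeta$ is preceded by a window of negative offsets, which gives $e_t\ge e_{t-N}\ge-\zeta$. Hence $-\zeta\le e_t\le2\zeta$, and $x_t\in[0,1]$ for all $t$.

*Part 2.* Suppose that (2) has a solution for $d(y)$. As $p+\varepsilon<1$, every window contains a period with $y_t=0$. In that period $\sigma_t=\eta p$, so $e_t\ge-a-\eta p$. It follows that $e_t\ge-a-\eta p-\zeta$ for all $t\in T$.

If $y_t=1$, then $\sigma_t=1-\eta(1-p)$ and thus $x_t\ge1-a-2\eta$. Consequently,

$$\ell_t\ge\ell^-(1-a)-2\Lambda\eta=\mu-a-2\Lambda\eta.$$

In the other periods, $\ell_t\ge-a$. The mean of $\ell_t$ over any window is therefore at least

$$p\mu-\varepsilon-a-2\Lambda\eta=m+\gamma-(1+\Lambda)\varepsilon-2\Lambda\eta\ \ge\ m+\gamma/2.$$

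By (10), the offset falls by at least $\delta N\gamma/2=\zeta\gamma/(2c\Lambda)$ per window. At $t=(M-1)N+1$ we obtain $e_t<-a-1$, so $x_t<-a$, a contradiction.

*Part 3.* Take $q_1=Q$ and $q_t=Q+\delta(p-m)$ for $t>1$, and use the causal rule $u_{jt}=U_jx_t$. Then $\ell_t=x_t$, and (10) holds with $p$ in place of $m$. For the analysis, truncate $\ell_t$ to $[0,1]$.

The mean of $\sigma_t$ over a window is exactly $p$. So the mean loss rate is at most $p$ on a window of nonpositive offsets, and at least $p$ on a window of nonnegative offsets. The argument of part 1 gives $|e_t|\le\zeta$, whence $x_t\in[0,1]$. ∎

To show that the first two cases are hard to distinguish, we use the hardness of Label Cover [ALM+98, Raz98] in the following form. An instance is a bipartite graph $(V,W,E)$ without isolated vertices, in which all vertices of $V$ have the same degree, together with maps $\varphi_e:\Sigma\to\Sigma$. A labeling of the vertices satisfies $e=vw$ if $\varphi_e$ maps the label of $v$ to that of $w$. For every $\nu>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a fraction $\nu$ can.

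**Lemma 2.** *Fix rationals $p\in(0,1)$ and $\varepsilon>0$. Given inequalities for a nonempty polytope $Y\subseteq\{y\in[0,1]^N:\sum_iy_i=pN\}$, it is NP-hard to distinguish the case that $Y$ contains a binary vector from the case that $\|y-p\mathbf 1\|_1\le\varepsilon N$ for all $y\in Y$.*

*Proof.* Take a Label Cover instance with $\nu=\varepsilon^2$. Let $P$ consist of all families of probability vectors $\xi_v$ on $\Sigma$, for $v\in V\cup W$, such that $\xi_w$ is the image distribution of $\xi_v$ under $\varphi_e$ for each edge $e=vw$. If $P$ is empty, no labeling satisfies all edges, and we output $Y=\{p\}$.

Otherwise, write $p=g/h$ with positive integers $g,h$. Let $Y$ be the image of $P$ under

$$y_{v,\omega}=\sum_{i\in\Sigma:\ \omega_i\le g}\xi_v(i)\qquad\forall v\in V,\ \omega\in\{1,\dots,h\}^\Sigma.$$

Here $N=|V|h^{|\Sigma|}$ is linear in $|V|$. Each $\xi_v(i)$ with $v\in V$ is itself a coordinate of $y$, and these values determine the $\xi_w$ linearly. So $Y$ has an explicit inequality description.

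For uniform $\omega$, the variable $y_{v,\omega}$ has mean $p$ and variance

$$p(1-p)\sum_i\xi_v(i)^2\le\|\xi_v\|_\infty.$$

A labeling that satisfies all edges gives a binary vector in $Y$.

Now suppose that at most a fraction $\nu$ of the edges can be satisfied, and take $\xi\in P$. Give each $v\in V$ a most likely label under $\xi_v$, and draw the label of each $w\in W$ from $\xi_w$. An edge at $v$ is then satisfied with probability at least $\|\xi_v\|_\infty$. By regularity, the mean of $\|\xi_v\|_\infty$ over $V$ is at most $\nu$. Thus $\|y-p\mathbf 1\|_2^2\le\varepsilon^2N$, and the Cauchy–Schwarz inequality concludes the proof. ∎

*Proof of Theorem 2.* Part 1 follows from Lemmas 1 and 2.

For part 2, use the same instances with $\underline Q=Q$, $\overline Q=Q+\delta$, and $f=\sum_tq_t$. They are feasible by Lemma 1.3. The carry-over is at most $1+b$ and each demand is at least $c+1$, so a period without production violates (1b). Hence $z=\mathbf 1$ is forced, and $Q\mathbf 1$ is the unique cheapest candidate. It must be returned when it lies in $F^{\rm c}_{0,0}$, and cannot be returned when it lies outside $F_{a,b}$. The output therefore decides the problem of Lemma 2. If (9) was applied, use the bounds $[Q-\delta,Q]$ and $f=-\sum_tq_t$.

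For part 3, let

$$Y_0=\{y\in[0,1]^N:\|y-p\mathbf 1\|_1\le\varepsilon N\},\qquad Y_1=\operatorname{conv}(Y_0\cup\{y^*\}),$$

where $y^*$ has independent Bernoulli($p$) coordinates. Lemma 1.1 applies to $Y_0$. By Hoeffding's inequality, Lemma 1.2 applies to $Y_1$ with probability at least $1-2e^{-2\varepsilon^2N}$.

A query on $d(Y)$ amounts to maximizing a linear function $g^\top y$ over $Y$. Fix an oracle for $Y_0$, and let the oracle for $Y_1$ give the same answer unless $y^*$ is strictly better.

Fix $g$, and assume $N\ge1/\varepsilon$. Let $I$ index the $\lfloor\varepsilon N\rfloor$ largest values $|g_i|$, and let $\theta=\min_{i\in I}|g_i|$. Define $\hat y\in Y_0$ by $\hat y_i=\mathbb 1[g_i>0]$ on $I$ and $\hat y_i=p$ elsewhere. If $\theta=0$, then $\hat y$ is optimal over the whole cube. Otherwise $g^\top(y^*-\hat y)\le\theta Z$, where

$$Z=-\sum_{i\in I}\mathbb 1[y_i^*\ne\hat y_i]+\sum_{i\notin I}\frac{g_i}{\theta}(y_i^*-p).$$

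The $N$ summands are independent, each lies in an interval of length at most one, and $\mathbb EZ\le-\bar p\varepsilon N/2$. By Hoeffding's inequality, the two oracles differ on $g$ with probability at most $e^{-\bar p^2\varepsilon^2N/2}$.

Run an algorithm with at most $K$ calls on both oracles, using the same random bits. Its queries on $Y_0$ are independent of $y^*$. So the two runs differ with probability at most $Ke^{-\bar p^2\varepsilon^2N/2}$. Correctness requires this probability to be at least $1/3-2e^{-2\varepsilon^2N}$. Since $n=MN$, we obtain $K=2^{\Omega(n)}$. ∎

Together, the two theorems give a dichotomy.

**Corollary 1.** *Assume NP ≠ coNP, and fix a plant and a tolerance. An $(a,b)$-reformulation can be computed in polynomial time, for all period lengths and all polytopes given by inequalities, if and only if $\min\{a,b\}\ge\tau(1+a+b)$. The same holds for causal reformulations.*

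*Proof.* Sufficiency is Theorem 1. In either version, a reformulation satisfies $F^{\rm c}_{0,0}\subseteq R\subseteq F_{a,b}$. Testing $q\in R$ is a mixed-integer feasibility problem and lies in NP. Below the threshold, this test decides the coNP-hard problem of Theorem 2.1. ∎

In Theorem 2, the total time $n\delta$ is constant and only the time grid is refined. For the exact problem, even this refinement is unnecessary.

**Proposition 1.** *Fix a plant with $\lambda_1<\lambda_k$ and fix $\delta$. For polytopes given by inequalities, testing $q\in F_{0,0}$ and testing $q\in F^{\rm c}_{0,0}$ are both coNP-hard.*

*Proof.* Let $G(x)=x-\delta L(x)$, and let $p\in(0,1)$ be a point where its slope changes. There are rationals $0<\rho\le\min\{p,1-p\}$ and $0<\kappa<\alpha$, with $\alpha+\kappa\le1$, such that

$$G(p+y)=G(p)+\alpha y-\kappa|y|\qquad\text{for }|y|\le\rho.$$

Given a Partition instance with positive integers $g_1,\dots,g_N$, put $h=\rho/(N+1)$ and $\varepsilon_0=\kappa(\alpha-\kappa)^N/\max_ig_i$. Take $n=N+1$, empty tanks, and $q_t=2$. For each $\xi\in[-1,1]^N$ with $g^\top\xi=0$, let $D$ contain the demand $d=q-w\ge0$ given by

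$$w_1=p+h\xi_1,\qquad w_{N+1}=-G(p)+h(\kappa-\alpha\xi_N-\varepsilon_0),$$

$$w_{t+1}=p-G(p)+h(\xi_{t+1}-\alpha\xi_t+\kappa)\qquad(1\le t<N).$$

This triangular system yields an inequality description of $D$ in polynomial time.

Define $e_1=0$ and $e_{t+1}=\alpha e_t+\kappa(1-|\xi_t+e_t|)$. By induction,

$$0\le(\alpha-\kappa)e_t+\kappa(1-|\xi_t|)\le e_{t+1}\le t.$$

The greedy rule therefore gives $x_t=p+h(\xi_t+e_t)\in[p-\rho,p+\rho]$ for $t\le N$, and $x_{N+1}=h(e_{N+1}-\varepsilon_0)\le1$. Since $G$ is increasing, no admissible rule attains higher levels.

If a partition exists, its sign vector $\xi$ gives $e_{N+1}=0$, so $q\notin F_{0,0}$. Otherwise, round any admissible $\xi$ to a nearest sign vector $s$. Then

$$1\le|g^\top s|=|g^\top(s-\xi)|\le\max_ig_i\sum_t(1-|\xi_t|).$$

Hence $e_{N+1}\ge\varepsilon_0$ for every demand, and $q\in F^{\rm c}_{0,0}$. ∎

## 4 Application to heat and power cogeneration

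In the cogeneration model of [CKS16], eliminating the fuel and power variables leaves a linear objective in $(q,z)$ and a costless heat storage. This elimination does not involve the storage constraints. With several heat tanks, the model thus becomes (5). Above the threshold, Theorem 1 turns it into a deterministic mixed-integer linear program with the original $n$ binary variables.

A heat supplier may be unable to accept any shortage. This corresponds to $a=0$, with larger tanks as the only relaxation. Let $U^*$ be the total capacity of the tanks with the least loss rate.

**Proposition 2.** *The tolerance $(0,b)$ meets the threshold if and only if $(1+b)U^*\ge1$. In particular, $(0,0)$ meets it if and only if all loss rates are equal.*

*Proof.* By (3), $\tau=0$ if and only if $\mu\le\lambda_1$. The number $\mu$ is the mean slope of $L$ on $[0,1/c]$. It is at least $\lambda_1$, with equality exactly when $1/c\le U^*$. ∎

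So the enlarged best-insulated tanks must be able to hold the entire original capacity, however small the differences in insulation are. No constant enlargement factor serves all plants.

If reserves may be used, one tolerance does serve all plants.

**Proposition 3.** *A tolerance meets the threshold for every plant if and only if*

$$\sqrt{\min\{a,b\}}+\sqrt{a+b}\ \ge\ \sqrt{1+a+b}.\tag{11}$$

*Otherwise it fails for a plant with two tanks. For $a=b$, condition (11) reads $a\ge1/(1+2\sqrt2)$.*

*Proof.* It suffices to show that the supremum of $\tau(c)$ over all plants, and over plants with two tanks, is $(\sqrt c-\sqrt{c-1})^2$.

For $p\ge1/c$, convexity gives $\mu p-L(p)\le0$. For $p<1/c$, convexity on $[p,1]$ gives $L(1/c)\le L(p)+(1/c-p)/(1-p)$. Therefore

$$\mu p-L(p)\le\frac{p(1-cp)}{1-p}=2c-1-\frac{c-1}{1-p}-c(1-p)\le\big(\sqrt c-\sqrt{c-1}\big)^2,$$

by the inequality of arithmetic and geometric means.

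Conversely, take two tanks with $\lambda_1=0$ and rational $U_1=p<1/c$. Their threshold is $\tau(c)=p(1-cp)/(1-p)$, which approaches the bound as $p$ tends to $1-\sqrt{1-1/c}$. ∎

## 5 Numerical values

We compare the threshold with what is obtained by combining a virtual battery, in the manner of [HSPV15], with the reduction of [CKS16].

Take one tank with the mean loss rate and level $\bar x_t$, where $\bar x_1=x_1$ and $\bar x_{t+1}=(1-\delta)\bar x_t+w_{t+1}$. For an exact solution of (1), the difference $e_t=\bar x_t-x_t$ satisfies

$$e_{t+1}=(1-\delta)e_t+\delta\sum_j(\lambda_j-1)u_{jt}.$$

The sum has absolute value at most $\tau(1)$, so $\bar x_t\in[-\tau(1),1+\tau(1)]$. Conversely, $u_{jt}=U_j\bar x_t$ realizes any such level within the tolerance $a=b=\tau(1)$.

For two equal tanks with loss rates $1-\theta$ and $1+\theta$, formula (3) gives $\tau(c)=\theta(2-c)/2$ for $1\le c\le2$. The least symmetric tolerance that meets the threshold is then $\theta/(2+2\theta)$. The following values come from these formulas, not from experiments.

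| Plant | Virtual battery, $a=b$ | Threshold, $a=b$ | Threshold for $b$ if $a=0$ |
|---|---|---|---|
| Two equal tanks, loss ratio 2:3 | 1/10 | 1/12 | 1 |
| Two equal tanks, loss ratio 1:3 | 1/4 | 1/6 | 1 |
| Two equal tanks, one lossless | 1/2 | 1/4 | 1 |
| Supremum over all plants | 1 | 0.2612… | ∞ |

For example, split the 120 MWh storage of [CKS16] into two tanks of 60 MWh, one losing heat three times as fast as the other. A margin of 10 MWh at each end of each tank allows a compact deterministic reformulation. With any smaller common margin, the lower bounds of Theorem 2 apply.

## 6 Concluding remarks

For time invariant, costless tanks with free transfers, we have determined how far the storage bounds must be relaxed for robust lot sizing to admit an efficient deterministic reformulation, assuming NP ≠ coNP. The answer is explicit for every plant and is the same for two-stage and causal operation.

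The lower bounds concern general polytopes, which satisfy the hypothesis of [CKS16, Theorem 1]. They do not cover budgeted sets, ellipsoids, or explicit scenario lists. For a positive tolerance, they also require the period length to be part of the input. We leave open the threshold for ellipsoidal demand sets and for tanks with limited charging rates.
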